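\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\epsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Err}{\mathrm{Err}}

\title{Iteration complexity of low-temperature SGLD for portfolio CVaR
minimization: $N^{\Theta(1/\ep^2)}$ steps under second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
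Minimizing the Conditional Value-at-Risk (CVaR) of a long-only portfolio of $N$
assets is a convex problem. Under bounded second moments, projected stochastic
gradient descent solves it to accuracy $\ep$ in $O(N/\ep^2)$ steps. Ding, Sabanis
and Zhang instead run stochastic gradient Langevin dynamics (SGLD) on
ridge-penalized softmax logits. They prove an excess risk bound that is linear in
$N$ when the temperature and the penalty are held fixed.

We show that no sharpening of that analysis gives an iteration count polynomial in
$N$ and $1/\ep$. We consider SGLD started at the origin with any constant penalty
$\gamma\ge0$, stepsize $\lambda\le\min\{1,1/(8\gamma)\}$ and inverse temperature
$\beta\ge N\log N$. The error is the expected excess CVaR, averaged over the
iterates, in the worst case over asset losses with second moments at most one. For
every small fixed $\ep$ and all large $N$, each such tuning needs more than
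$N^{c/\ep^2}$ iterations to reach error $\ep$, and one tuning reaches it in
$N^{C/\ep^2}$ iterations. If $\beta\gamma>1$, as the existing excess risk bound
requires, no polynomial in $N$ suffices even for a fixed accuracy and a bounded
market with two scenarios.
\end{abstract}

\section{Introduction}
An investor who controls tail risk through CVaR has a convex problem to solve. Let
$X\in\mathbb R^N$ be the vector of asset losses and $q\in(0,1)$ the confidence
level. By \cite{RU}, an optimal allocation is found by minimizing
\begin{equation}\label{F}
F(\eta,a):=\eta+\frac1{1-q}\,\E(\langle a,X\rangle-\eta)_+
\end{equation}
over $\eta\in\mathbb R$ and $a$ in the simplex. Writing $a=g(w)$, where $g$ is the
softmax map, removes the constraint at the price of convexity. Ding, Sabanis and
Zhang \cite{DSZ} add a ridge penalty and apply SGLD, with stepsize $\lambda$ and
inverse temperature $\beta$, to
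\begin{equation}\label{V}
V(\theta):=F(\eta,g(w))+\gamma|\theta|^2,\qquad\theta=(\eta,w).
\end{equation}
Assuming only second moments, they obtain an excess risk bound that is linear in $N$.

That bound treats $\beta$ and $\gamma$ as constants, and its relaxation time is
exponential in $\beta/\gamma$. To compute an $\ep$-optimal portfolio, however, both
must be chosen as functions of $N$ and $\ep$. Since \eqref{F} is convex, one may
hope that the exponential is an artifact of the proof. The question studied here is
how many iterations SGLD needs when $\lambda$, $\beta$ and $\gamma$ are tuned as well
as possible.

\subsection{Literature Review}
Stochastic approximation applies directly to \eqref{F}. If every asset has second
moment at most one, the standard analysis of projected stochastic subgradient descent
\cite{NJLS} gives accuracy $\ep$ after $O(N/\ep^2)$ steps.

Non-asymptotic guarantees for SGLD on nonconvex objectives go back to \cite{RRT}. The
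formulation \eqref{V} was analyzed in \cite{SZ}, with constants exponential in $N$.
The bounds of \cite{DSZ} remove that dependence at fixed $\beta$ and $\gamma$, using
a contraction estimate from \cite{LMS}. These results are upper bounds. They do not
tell whether a better proof or a better tuning would give polynomial complexity.

The closest lower bounds concern softmax policy gradient. Mei et al.\ \cite{Mei}
showed that a badly initialized softmax leaves a suboptimal vertex slowly. Li, Wei,
Chi and Chen \cite{LWCC} proved an exponential lower bound from the uniform
initialization, using a chain of states with one softmax per state. We borrow from
these works the idea that a dominant coordinate suppresses the gradients of the
others. Both treat exact gradients without injected noise. Noise can remove such
obstructions, as it does for the saddle points of \cite{Du}, so a lower bound for
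SGLD needs further arguments.

Heavy-tailed gradient noise is known to slow down samplers by polynomial factors.
Paulin and Whalley \cite{PW} use rare spikes of fixed variance to show that the
Wasserstein bias of SGLD can be of order $\sqrt\lambda$, and \cite{CCDR} gives oracle
lower bounds. Our crash scenario is a spike of the same kind.

Our upper bound combines Maurey's sampling lemma \cite{Pisier} with the fact that the
Fisher information is small on average along the Langevin diffusion \cite{BCESZ}. The
use of such approximate stationarity as a substitute for mixing is developed in
\cite{LMRRW}.

Our contributions are as follows. They concern SGLD started at the origin with
constant parameters $\gamma\ge0$, $\lambda\le\min\{1,1/(8\gamma)\}$ and
$\beta\ge N\log N$. The error is averaged over the iterates, the losses have second
moments at most one, and $N$ is large in terms of the other fixed quantities.
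\begin{enumerate}
\item For small fixed $\ep$, every tuning needs more than $N^{c/\ep^2}$ iterations in
the worst case, see Theorem~\ref{lower}.
\item One tuning succeeds in $N^{C/\ep^2}$ iterations, see Theorem~\ref{upper}. Up to
the constant in the exponent, the cost of SGLD is therefore that of enumerating all
portfolios with $O(1/\ep^2)$ assets.
\item If $\beta\gamma>1$, $\beta\lambda>1$ or $\gamma=0$, then no polynomial number
of iterations reaches a fixed accuracy depending only on $q$, see
Theorem~\ref{super}.
\end{enumerate}

Section~\ref{S2} describes the algorithm, Section~\ref{S3} states the results and
Section~\ref{S4} constructs the hard portfolios. The remaining proofs are in the
appendices.

\subsection{Notation}
The level $q$ is fixed and $\kappa:=1/(1-q)$. The letters $c,C$ denote positive
constants that depend only on $q$ and may change from line to line. We write
$|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $y_\pm$ for
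the positive and negative parts of $y$. Assets are indexed by $0,\dots,N-1$ in
superscripts, and time appears in subscripts.

\section{SGLD for a portfolio of $N$ assets}\label{S2}
Let $g^j(w):=e^{w^j}/\sum_ie^{w^i}$ and $\CVaR(a):=\min_\eta F(\eta,a)$, and let
$\CVaR^*$ be the minimum of $\CVaR$ over the simplex. The excess CVaR of the logits
$w$ is
\[
\cE(w):=\CVaR(g(w))-\CVaR^*.
\]
Step $t$ of the algorithm uses a copy $X_t$ of $X$ and a standard Gaussian vector
$(\xi^\eta_t,\xi_t)\in\mathbb R\times\mathbb R^N$, all independent. We write $\E_t$
for expectation conditional on the steps before $t$. Set
\[
\rho:=1-2\lambda\gamma,\quad h:=\lambda/\beta,\quad g_t:=g(w_t),\quad
G_t:=\langle g_t,X_t\rangle,\quad I_t:=\one\{G_t\ge\eta_t\}.
\]
The SGLD algorithm of \cite{DSZ} is
\begin{align}
\eta_{t+1}&=\rho\eta_t+\lambda(\kappa I_t-1)+\sqrt{2h}\,\xi_t^\eta,\label{eta}\\
w^j_{t+1}&=\rho w^j_t+\lambda\kappa I_t\,g_t^j(G_t-X_t^j)+\sqrt{2h}\,\xi^j_t.\label{w}
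\end{align}
We measure its performance over $n$ iterations by
\[
\Err_n:=\frac1n\sum_{t=0}^{n-1}\E\,\cE(w_t).
\]

\section{Assumptions and main results}\label{S3}
The three theorems of this section are proved in Appendix~\ref{proofs}.

\begin{assumption}\label{A1}
The losses satisfy $\E(X^i)^2\le1$ for every $i$.
\end{assumption}

\begin{assumption}\label{A2}
The initial value is $\theta_0=0$. The parameters do not depend on time and satisfy
$\gamma\ge0$, $0<\lambda\le1$, $8\lambda\gamma\le1$ and $N\log N\le\beta\le\infty$.
\end{assumption}

\begin{remark}
The stepsize range contains that of \cite{DSZ}, whose first experiments also start
at the origin. The condition on $\beta$ is weaker than the choice
$\beta\ge12(N+1)\ep^{-1}\log(12(N+1)/\ep)$ in \cite[Remark 4]{DSZ}. We do not impose
the condition $\beta\gamma>4$ of \cite[Theorem 2]{DSZ}. The case $\beta=\infty$ is
plain stochastic gradient descent, and $\beta\gamma$ is read as $0$ when $\gamma=0$.
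\end{remark}

\begin{theorem}\label{lower}
There are $c,\ep_0>0$, depending only on $q$, with the following property. Let
$0<\ep\le\ep_0$ and $N\ge N_0(q,\ep)$. For every tuning satisfying
Assumption~\ref{A2} and every $1\le n\le N^{c/\ep^2}$, there is a finitely supported
loss law satisfying Assumption~\ref{A1} for which $\Err_n>\ep$.
\end{theorem}

\begin{theorem}\label{upper}
Let $0<\ep<1$, $d:=\lceil(8\kappa/\ep)^2\rceil$ and $N\ge N_0(q,\ep)$. Take
$\theta_0=0$ and
\[
\beta=N^2,\qquad\gamma=\tfrac12N^{-4},\qquad\lambda=N^{-200d},\qquad n=N^{247d}.
\]
Then $\Err_n\le\ep$ for every loss law satisfying Assumption~\ref{A1}.
\end{theorem}

\begin{remark}
Let $n^*(N,\ep)$ be the least $n$ for which some tuning satisfying
Assumption~\ref{A2} gives $\Err_n\le\ep$ for all laws satisfying Assumption~\ref{A1}.
For $\ep\le\ep_0$, the two theorems give
\[
\frac c{\ep^2}\le\liminf_{N\to\infty}\frac{\log n^*(N,\ep)}{\log N}
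\le\limsup_{N\to\infty}\frac{\log n^*(N,\ep)}{\log N}\le\frac C{\ep^2}.
\]
Thus no bound of the form $\Phi(\ep)N^C$ holds, whatever the function $\Phi$. The
same is true of guarantees for all late iterates, which is the form used in
\cite{DSZ}. Indeed $0\le\cE\le2\kappa$, so if $\E\,\cE(w_t)\le\ep/2$ for all
$t\ge n_0$, then $\Err_n\le\ep$ for $n\ge4\kappa n_0/\ep$.
\end{remark}

The tuning in Theorem~\ref{upper} has $0<\beta\gamma\le1$ and $\beta\lambda\le1$.
Each of these conditions is needed.

\begin{theorem}\label{super}
There is $\ep_1>0$, depending only on $q$, with the following property. Let $K\ge1$,
$N\ge N_0(q,K)$ and $1\le n\le N^K$. Let Assumption~\ref{A2} hold with
$\beta\gamma>1$, $\beta\lambda>1$ or $\gamma=0$. Then $\Err_n\ge\ep_1$ for some law
satisfying Assumption~\ref{A1}. For all tunings with $\beta\gamma>1$ or $\gamma=0$
one may use the same law, which has two scenarios and $|X|_\infty\le1$.
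\end{theorem}

\begin{remark}
The hard law in Theorem~\ref{lower} depends on the tuning and on $n$, and the
thresholds $N_0$ given by our proofs are very large. We make no claim about
time-varying parameters or about $\beta<N\log N$. Losses that grow with $N$ are used
only in Regime II below. For bounded losses that regime remains open.
\end{remark}

\section{The hard portfolios}\label{S4}
Let $0<\delta\le q/50$, let $1\le k\le1/(64\delta^2)$ be an integer with $k<N-1$, and
put $A:=2k\delta$. Let $L=0$ or $L\ge10\kappa/\delta$. Take independent variables
$U\in\{0,\dots,k\}$ and $\chi\in\{0,1\}$ with
\[
\Prob(U=0)=\frac q2,\qquad\Prob(U=j)=\frac{1-q/2}k\quad(1\le j\le k),\qquad
\Prob(\chi=1)=\frac1{16L^2},
\]
where $\chi=0$ if $L=0$. Define
\begin{equation}\label{law}
X^0:=-\tfrac14\one\{U=0\},\qquad
X^j:=\delta+\tfrac14\one\{U=0\}+L\chi-A\one\{U=j\}\quad(j\ge1).
\end{equation}
We call asset $0$ the \emph{decoy}, assets $1,\dots,k$ \emph{hidden}, the other
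assets the \emph{bulk}, and the event $\chi=1$ a \emph{crash}. A hidden asset is a
bulk asset together with a lottery ticket. A portfolio $g$ with $x:=1-g^0$ has loss
\begin{equation}\label{loss}
G=x(\delta+L\chi)+\tfrac14(2x-1)\one\{U=0\}-Ag^U\one\{U\ge1\}.
\end{equation}

\begin{lemma}\label{gap}
The law \eqref{law} satisfies Assumption~\ref{A1}. For $g=g(w)$ the following hold.
\begin{enumerate}
\item If at least $(1-q/4)k$ hidden assets have $Ag^j\le\delta x$, then
$\cE(w)\ge\delta/4$.
\item If $k=1$ and $\min\{g^0,g^1\}<0.4$, then $\cE(w)\ge\delta/20$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $L^2$ norm of each loss is at most $\delta+\frac14+\frac14+2\delta\sqrt k\le1$.
Let $a^\circ$ spread the mass $x^\circ=\frac12-2\delta$ evenly over the hidden assets
and put the rest on the decoy. By \eqref{loss} its loss is at most
$-\delta x^\circ+L\chi$, so
\begin{equation}\label{comp}
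\CVaR^*\le F(-\delta x^\circ,a^\circ)\le-\delta x^\circ+\frac\kappa{16L}
\le-0.45\,\delta.
\end{equation}
By \eqref{F}, $\CVaR(g)\ge\E G$, and $\CVaR(g)\ge y$ whenever $\Prob(G\ge y)\ge1-q$.
In case (i), $\Prob(G\ge0)\ge1-3q/4$. In case (ii), $G\ge-\delta g^1$ on $\{U=1\}$.
Hence $\CVaR(g)\ge-0.4\,\delta$ if $g^1<0.4$, and $\E G\ge q/40-\delta\ge0$ if
$g^0<0.4$.
\end{proof}

\begin{remark}
We have $\E|X|_\infty^2\le(1+A)^2$, so the structural constants of \cite{DSZ} are
bounded independently of $N$ at fixed $\gamma$. Moreover, if
$\gamma\le(\log N)^{-3}$, our lower bounds also hold for the excess risk
$V(\theta_t)-\inf V$ studied there. To see this, take $w^j=\log(N^2a^{\circ j})$ for
$j\le k$ and $w^j=0$ otherwise. Then \eqref{comp} gives
$\inf V\le-0.45\,\delta+o(1)$, while $V(\theta)\ge\CVaR(g(w))$ for every $\theta$.
\end{remark}

Table~\ref{regimes} divides the pairs of a tuning and a horizon into three regimes.

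\begin{table}[h]
\centering
\caption{The law used in each regime.}\label{regimes}
\begin{tabular}{clcc}
\toprule
Regime&Condition&$k$&$L$\\
\midrule
I&$\beta\gamma>1$ or $n\lambda\gamma\le\log^7N$&$1$&$0$\\
II&$\beta\gamma\le1$, $n\lambda\gamma>\log^7N$, $\beta\lambda>1$&$1$&
$\log^3N/(\kappa\lambda\sqrt{\beta\gamma})$\\
III&$\beta\gamma\le1$, $n\lambda\gamma>\log^7N$, $\beta\lambda\le1$&
$\lfloor1/(64\delta^2)\rfloor$&$0$\\
\bottomrule
\end{tabular}
\end{table}

Here is an informal guide to the proof. The scenario $U=0$ lets the decoy gain weight
first. The bulk then keeps it on top, which suppresses the gradients of the hidden
assets. In Regime I the injected noise never lifts the hidden asset. In Regime II it
sometimes does, but a crash soon removes it again. In Regime III the noise lifts a few
hidden assets at a time. A few lottery tickets do not improve the CVaR, and the
fluctuations of $\eta$ are too small to reward them. Escape therefore needs a fixed
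fraction of the $k\asymp\delta^{-2}$ hidden assets to be lifted at once, which has
probability $N^{-\Omega(k)}$.

\appendix

\section{Auxiliary Processes}\label{aux}
Throughout Appendices \ref{aux}--\ref{many}, the losses are \eqref{law},
Assumption~\ref{A2} holds, $n\le N^K$, and $L=0$ or $L\ge\log^2N$. The numbers
$q,\delta,k$ and $K\ge1$ are fixed, and $N$ is large. Terms $o(1)$ are uniform in the
tuning, in $n$ and in $L$. We write w.h.p.\ for ``with probability $1-o(1)$''. Once
an event is shown to hold w.h.p., later pathwise statements are made on that event.
The constants $C$ never depend on $\delta$, $k$ or $K$. We assume
\[
\delta\le\delta_0:=\frac1{100\kappa C_0},\qquad C_0:=\frac{2200\kappa}q.
\]

For a sequence $(u_r)$, define the discounted sums
\[
[u]_{s,t}:=\sum_{r=s}^{t-1}\rho^{t-1-r}u_r,\qquad[u]_t:=[u]_{0,t}.
\]
Write $w_t=Y_t+D_t$ with $Y_t:=\sqrt{2h}\,[\xi]_t$. The coordinates of $Y$ are
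independent Gaussian processes with variance $\sigma_t^2=2h\sum_{r<t}\rho^{2r}$, and
$\sigma_t^2\le\min\{2ht,1/(\beta\gamma)\}$. We measure logits on the nondecreasing
scale
\[
B_t:=\log N+\sigma_t\sqrt{\log N}.
\]
Let $x_t:=1-g_t^0$. A hidden asset $j$ is \emph{low} at time $t$ if
$g_t^j\le e^{-B_t/10}x_t$. In that case $Ag^j_t\le AN^{-1/10}x_t\le\delta x_t$.

The gradient step splits into a push towards the decoy and a lottery payment,
\[
\omega_t:=\lambda\kappa I_tx_tg_t^0\big(\delta+\tfrac12\one\{U_t=0\}+L\chi_t\big),
\qquad
\ell_t:=\lambda\kappa I_tAg_t^{U_t}\one\{U_t\ge1\}.
\]
Both are nonnegative. By \eqref{w} and \eqref{loss},
\begin{equation}\label{D}
\begin{aligned}
D^0_{t+1}&=\rho D^0_t+\omega_t-g_t^0\ell_t,\\
D^j_{t+1}&=\rho D^j_t-\frac{g_t^j}{x_t}\,\omega_t+\big(\one\{U_t=j\}-g_t^j\big)\ell_t
\qquad(j\ge1).
\end{aligned}
\end{equation}
Put $W_t:=[\omega]_t$, $P^j_t:=[\ell\one\{U=j\}]_t$,
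$P_t:=[\ell]_t=\sum_{j=1}^kP_t^j$ and $P^*_t:=\max_{r\le t}P_r$. Then \eqref{D} gives
\begin{equation}\label{signs}
D_t^0\ge W_t-P_t,\qquad D^j_t\le P^j_t\ \ (1\le j\le k),\qquad D^i_t\le0\ \ (i>k).
\end{equation}
Since $\sum_iD_t^i=0$, the total displacement of the bulk is
$S_t:=\sum_{i>k}|D_t^i|=\sum_{j\le k}D_t^j$.

Finally let $z(w):=\log\sum_{j\ge1}e^{w^j-w^0}$, so that
$z_t:=z(w_t)=\log(x_t/g_t^0)$. The function $z$ is convex. For $0\le\alpha\le1$ it
satisfies $\alpha z(w)\le z(\alpha w)\le\alpha z(w)+(1-\alpha)\log N$. Also,
$z(w+u)-z(w)$ lies between the least and the greatest of the numbers $u^j-u^0$,
$j\ge1$. Hence \eqref{D} gives, for $s\le t$,
\begin{equation}\label{Z}
-2[\omega]_{s,t}-[\ell]_{s,t}-e_{s,t}\le z_t-\rho^{t-s}z_s
\le-[\omega]_{s,t}+2[\ell]_{s,t}+e_{s,t},
\end{equation}
where $e_{s,t}:=(1-\rho^{t-s})\log N+2|Y_t-\rho^{t-s}Y_s|_\infty$.

\section{Preliminary Estimates}

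\begin{lemma}\label{conc}
Let $\zeta_r\in[0,N^{-1/2}]$ be determined by steps $0,\dots,r$, and let
$\bar\zeta_r:=\E_r\zeta_r$. Then w.h.p., for all $s\le t\le n$,
\[
\tfrac12[\bar\zeta]_{s,t}-N^{-1/3}\le[\zeta]_{s,t}\le2[\bar\zeta]_{s,t}+N^{-1/3}.
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So
$\exp(\sqrt N[\zeta-2\bar\zeta]_{s,t})$ and $\exp(\sqrt N[\bar\zeta/2-\zeta]_{s,t})$
have expectation at most one. Each pair $(s,t)$ fails with probability at most
$2\exp(-N^{1/6})$.
\end{proof}

\begin{lemma}\label{noise}
Let $\bar\eta:=A+\kappa+2$ if $L=0$, and $\bar\eta:=\log^2N$ otherwise. W.h.p., for
all $s\le t\le n$:
\begin{enumerate}
\item $|Y_t|_\infty\le3K\sigma_t\sqrt{\log N}$;
\item at least $\sqrt N$ bulk assets have $Y^i_t\ge\frac12\sigma_t\sqrt{\log N}$;
\item if $\sigma_t\le1$, then $\sum_ie^{Y_t^i}\le2N$ and $\sum_ie^{w_t^i}\ge N/2$;
\item $\sqrt{2h}\,|[(\xi^\eta,\xi)]_{s,t}|_\infty\le N^{-1/3}(1+\lambda[1]_{s,t})$;
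\item $|\eta_t|\le\bar\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (iv) are Gaussian union bounds; the variance in (iv) is at most
$2\lambda[1]_{s,t}/N$. In (ii), each bulk asset qualifies independently with
probability at least $N^{-1/4}$, and Chernoff's bound applies. In (iii), the
variables $e^{Y^i_t}$ are i.i.d.\ with mean at most $\sqrt e$ and bounded moments of
every order. So their average exceeds $2$ with probability $O(N^{-p})$ for every $p$.
The mean of the $w^i_t$ equals the mean of the $Y^i_t$, which is at least $-1/2$
except with probability $e^{-N/8}$. Jensen's inequality completes (iii).

For (v), suppose $\eta_t>1$, and let $s<t$ be the last time with $\eta_s\le1$. Then
$I_r\le\chi_r$ for $s<r<t$, so \eqref{eta} and (iv) give
$\eta_t\le\kappa+2+\lambda[\kappa\chi-\frac12]_{s,t}$. The last term is negative if
$L=0$. Otherwise $\E e^{\alpha(\kappa\chi-1/2)}\le1$ for $0\le\alpha\le1$, so w.h.p.\
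it is at most $\frac12\log^2N$ for all $s,t$. Similarly, $I_r=1$ whenever
$\eta_r<-A-\frac14$, and $\kappa>1$. The same last-exit argument gives
$\eta_t\ge-A-\kappa-2$.
\end{proof}

An interval of integers $[s,t]$ is \emph{short} if $1\le s\le t\le2s$ and
$2\lambda\gamma(t-s)\le1$. An interval is \emph{loud} if it contains a time $r$ with
$Y^1_r>B_r/5$.

\begin{lemma}\label{loud}
A short interval is loud with probability at most $N^{-1/1600}$.
\end{lemma}
\begin{proof}
We may assume $h>0$. We have $\sigma_t^2\le2\sigma_s^2$, and $\rho^{t-s}\ge1/4$
because $\rho\ge3/4$. The process $\rho^{t-r}Y^1_r$, $r\le t$, is a Gaussian
martingale with final variance $\sigma_t^2$. If the interval is loud, it exceeds
$\sigma_t\sqrt{\log N}/(20\sqrt2)$. Apply the exponential maximal inequality.
\end{proof}

\begin{lemma}\label{bulk}
For all $t\le n$ the following hold.
\begin{enumerate}
\item $S_t\le10(k+1)KB_t+(\frac14+\frac1N)\kappa\lambda L$.
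\item If $L=0$, then $D_t^0\le10KB_t+P_t^*$.
\item If $S_t\le N^{1/100}B_t$, then $\sum_{i>k}e^{w_t^i}\ge e^{0.4B_t}$. In that case
every hidden asset with $Y_t^j\le B_t/5$ and $D_t^j\le B_t/10$ is low.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $b_r$ be the total weight of the bulk. By \eqref{D},
\[
S_{r+1}\le S_r+\kappa(1+A)b_r+\kappa\lambda L\,b_rg_r^0,\qquad b_rg^0_r\le\tfrac14.
\]
If $S_r>9(k+1)KB_r$, then $D_r^j>9KB_r$ for some $j\le k$. In that case
Lemma~\ref{noise}(i) and \eqref{signs} give $b_r\le Ne^{-3KB_r}\le N^{-K-1}$. Sum the
increments from the last time $r\le t$ with $S_r\le9(k+1)KB_r$.

(ii) We have $D^0_{r+1}\le\rho D_r^0+\kappa x_r$, and $D_r^0>9KB_r+P_r$ implies
$x_r\le N^{-K-1}$. Argue as in (i).

(iii) Apply Jensen's inequality to the assets in Lemma~\ref{noise}(ii). The sum is at
least $\sqrt N\exp(\frac12\sigma_t\sqrt{\log N}-S_t/\sqrt N)\ge e^{0.4B_t}$. Finally,
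$g^j_t/x_t\le e^{w^j_t}/\sum_{i>k}e^{w^i_t}$.
\end{proof}

Let $M:=\lceil5\bar\eta/\lambda\rceil$ and $T:=\lambda M$. A \emph{block} consists of
$M$ consecutive steps. Suppose $\gamma\le N^{-1/2}$. Then $1-\rho^M\le N^{-1/3}$, so
discounting within a block changes nonnegative sums by a factor $1+o(1)$. By
Lemma~\ref{noise}(iv), $e_{s,t}=o(1)$ for $t-s\le M$. Summing \eqref{eta} over a block
gives
\begin{equation}\label{freq}
\lambda\kappa[I]_{s,s+M}\ge T-2\bar\eta-o(1)\ge T/2.
\end{equation}

The next two lemmas show that the decoy keeps a lead, and that the hidden assets
barely rise before it takes one.

\begin{lemma}\label{top}
Let $\gamma\le N^{-1/2}$, $s_0\le s_1\le n$ and $z_{s_0}\le0$. Suppose that
$[\ell]_{s,t}\le\min\{1/10,\delta T/40\}$ whenever $s_0\le s\le t\le s_1$ and
$t-s\le M$. Then $z_t\le1$, and hence $g_t^0\ge1/4$, for $s_0\le t\le s_1$.
\end{lemma}
\begin{proof}
Otherwise let $t>s_0$ be the first time with $z_t>1$, and let $s<t$ be the last time
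with $z_s\le0$. By \eqref{Z}, $z_{s+1}\le1/4$. For $s<r<t$ we have $0<z_r\le1$, so
$x_rg^0_r\ge1/6$. Divide $[s+1,t)$ into blocks and a remainder. By \eqref{freq}, each
block has $[\omega]\ge\delta T/12$, so $z$ decreases across it by \eqref{Z}. The
remainder adds at most $1/4$. Thus $z_t\le1/2$, a contradiction.
\end{proof}

\begin{lemma}\label{race}
Let $L=0$ and $\tau:=\inf\{t:z_t\le0\}$. Consider the event that $P_t^j\le1$ for all
hidden $j$ and all $t\le\tau\wedge n$. It has probability $1-o(1)$ if
$\beta\gamma\le1$, and at least $\frac12-o(1)$ if $\beta\gamma>1$ and $k=1$. If
$\gamma>N^{-1/2}$, then w.h.p.\ $P_t^j\le1$ for all hidden $j$ and all $t\le n$.
\end{lemma}
\begin{proof}
For $0\le j\le k$ put $J_t^j:=\frac\lambda N[e^{Y^j}]_t$. Let
$\tau':=\inf\{t:J^0_t>C_0\}$. Let $\mathcal A$ be the event that $\sigma_t\le1$ and
$J_t^j\le3C_0$ for all hidden $j$ and all $t\le\tau'\wedge n$. When $\sigma_r\le1$,
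Lemma~\ref{noise}(i) gives $e^{Y^j_r}\le N^{1/4}$. We may therefore apply
Lemma~\ref{conc} to $\frac\lambda Ne^{Y^j_r}$ times an indicator, after a truncation
that is inactive at these times.

\emph{Hidden assets.} Work on $\mathcal A$, let $t\le\tau'\wedge n$, and suppose
$P^j_r\le1$ for $r<t$. Then $g_r^j\le2e^{1+Y_r^j}/N$ by Lemma~\ref{noise}(iii), and
Lemma~\ref{conc} gives
\[
P_t^j\le2e\kappa A\Big(\frac2kJ_t^j+N^{-1/3}\Big)\le24e\kappa C_0\delta+o(1)\le1.
\]
By induction, $P^j_t\le1$ up to time $\tau'\wedge n$. If $\gamma>N^{-1/2}$, then
$\sigma_t\le1$ and $J^j_t\le N^{1/4}/(2\gamma N)=o(1)$ for all $j\le k$ and $t\le n$.
This proves the last claim. From now on let $\gamma\le N^{-1/2}$.

\emph{The decoy.} We show on $\mathcal A$ that $J^0_t\le C_0$ for
$t=\tau\wedge\tau'\wedge n$. This implies $\tau\wedge n\le\tau'\wedge n$. For $r<t$ we
have $x_r\ge\frac12$, hence $\sum_ie^{w^i_r}\le4eN\le11N$. All hidden weights are
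$o(1)$. So the increment $p_r:=\omega_r-g_r^0\ell_r$ satisfies
\[
\tfrac16\lambda\kappa g_r^0I_r\one\{U_r=0\}\le p_r\le\kappa.
\]
In particular $D^0_r\ge0$. Put $\phi_r:=1-e^{-D^0_r}$. By concavity and
$1-e^{-p_r}\ge p_r/(2\kappa)$,
\[
\phi_{r+1}\ge\rho\phi_r+e^{-D_r^0}\frac{p_r}{2\kappa}
\ge\rho\phi_r+\frac{\lambda}{132N}e^{Y^0_r}I_r\one\{U_r=0\}.
\]
As $\phi_t\le1$, we get $\frac\lambda N[e^{Y^0}I\one\{U=0\}]_t\le132$. When
$x_r\ge\frac12$, the loss \eqref{loss} is largest at $U=0$, so
$\E_r(I_r\one\{U_r=0\})\ge\frac q2\E_rI_r$. Two applications of Lemma~\ref{conc} give
$\frac\lambda N[e^{Y^0}I]_t\le1056/q+o(1)$. On a block, $Y^0$ varies by $o(1)$, and an
incomplete block contributes $o(1)$ to $J^0_t$. Hence \eqref{freq} gives
$J^0_t\le2112\kappa/q+o(1)\le C_0$.

\emph{The probability of $\mathcal A$.} If $\beta\gamma\le1$, then
$\gamma\le1/(N\log N)$. For $\lambda t\le2C_0N$ we have $\rho^t=1-o(1)$ and
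$\sigma_t^2\le4C_0/\log N$. By Doob's inequality, w.h.p.\ $J_t^j=(1+o(1))\lambda t/N$
throughout this range for all $j\le k$, and $\mathcal A$ follows. If $\beta\gamma>1$
and $k=1$, then $\sigma_t\le1$ always. The processes $J^0,J^1$ are i.i.d., so with
probability at least $\frac12$ the process $J^1$ does not exceed $C_0$ strictly before
$\tau'$. Its upward steps are $o(1)$, and $\mathcal A$ follows again.
\end{proof}

\section{Estimates for one hidden asset}
In this appendix $k=1$. We first show that, once the decoy leads, only the injected
noise can revive the hidden asset.

\begin{lemma}\label{shut}
Let $\gamma\le N^{-1/2}$, $s_0\le s_1\le n$, $z_{s_0}\le0$ and $D^1_{s_0}\le1$.
Suppose that $[s_0,s_1]$ is not loud and that $S_t\le N^{1/100}B_t$ on it. Then asset
$1$ is low throughout $[s_0,s_1]$.
\end{lemma}
\begin{proof}
By Lemma~\ref{bulk}(iii), it suffices to prove $D^1_t\le2$. Suppose this holds on
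$[s_0,t)$. Then asset $1$ is low there, so $\ell_r\le\lambda\kappa N^{-1/10}$ and
Lemma~\ref{top} gives $g_r^0\ge1/4$. The bulk has weight at least $x_r/2$, so
$S_{r+1}-\rho S_r\ge\omega_r/2$. Since $A=2\delta$,
\[
\ell_r\le8e^{-B_r/10}\omega_r\le16e^{-B_r/10}(S_{r+1}-\rho S_r).
\]
For an integer $i$, the times $r\in[s_0,t)$ with $i\le B_r<i+1$ form an interval. On
it the discounted sum of $S_{r+1}-\rho S_r$ telescopes. That sum is at most
$N^{1/100}(i+2)$, because $B_{r+1}\le B_r+1$. Hence
\[
D^1_t\le1+[\ell]_{s_0,t}\le1+16N^{1/100}\sum_{i\ge\log N-1}(i+2)e^{-i/10}\le2.
\qedhere
\]
\end{proof}

\begin{proposition}\label{P1}
In Regime I, with probability at least $\frac12-o(1)$, we have $\cE(w_t)\ge\delta/4$
for all $t\le n$.
\end{proposition}
\begin{proof}
W.h.p.\ $[0,n]$ is not loud. If $\beta\gamma>1$, this follows from $\sigma_t\le1$ and
Lemma~\ref{noise}(i). Otherwise $[1,n]$ is covered by
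$O(1+\log n+n\lambda\gamma)=O(\log^7N)$ short intervals, and Lemma~\ref{loud} applies.
By Lemmas \ref{bulk} and \ref{race}, with probability at least $\frac12-o(1)$, asset
$1$ is low and $D^1_t\le1$ up to time $\tau\wedge n$. If $\gamma>N^{-1/2}$, this holds
up to time $n$. Otherwise, if $\tau<n$, Lemma~\ref{shut} with $s_0=\tau$ keeps the
asset low up to time $n$. Apply Lemma~\ref{gap}(i).
\end{proof}

\begin{proposition}\label{P2}
In Regime II, w.h.p.\ $\cE(w_t)\ge\delta/20$ for all but $o(n)$ times $t<n$.
\end{proposition}
\begin{proof}
Put $\bar\sigma:=(\beta\gamma)^{-1/2}\ge1$, $m:=\lceil1/(2\lambda\gamma)\rceil$ and
$\Delta:=\kappa\lambda L=\bar\sigma\log^3N$. We have $\gamma\le1/N$, and both $B_t$
and $|Y_t|_\infty$ are $o(\Delta)$. So $S_t\le(\frac14+o(1))\Delta$ by
Lemma~\ref{bulk}(i). For $t\ge m$ we have $\sigma_t\ge\bar\sigma/2$, and hence
$S_t\le N^{1/100}B_t$.

Call $t<n$ \emph{good} if $\min\{g_t^0,g_t^1\}\ge0.4$, and a \emph{kick} if it is good
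and $\chi_t=1$. Let $\Gamma$ and $\Xi$ count the good times and the kicks. By
Lemma~\ref{gap}(ii), it suffices to prove $\Gamma=o(n)$.

At a good time $|w^0_t-w^1_t|\le1$, so
$D_t^1\le S_t/2+o(\Delta)\le(\frac18+o(1))\Delta$. At a kick,
$G_t\ge0.4L-1>\bar\eta$, so $I_t=1$ and
$\omega_t\ge\omega_tg_t^1/x_t\ge0.16\Delta$. Therefore \eqref{D} and \eqref{Z} give
\[
D^1_{t+1}\le0,\qquad z_{t+1}\le-\Delta/7.
\]
For $t<r\le(t+m)\wedge n$ we have $\rho^{r-t-1}\ge1/4$, and always
$\ell_r\le\kappa e^{z_r}$. By \eqref{Z} and induction on $r$,
\[
z_r\le-\Delta/28+2\kappa ne^{-\Delta/40}+o(\Delta)\le-\Delta/40.
\]
So successive kicks $t<t'$ are more than $m$ steps apart. If moreover $t\ge m$, then
$[t+1,t']$ is loud, since otherwise Lemma~\ref{shut} would make asset $1$ low at the
good time $t'$.

The windows $[im,(i+1)m-1]$, $1\le i\le n/m$, are short. Each meets at most two of the
intervals $[t+1,t']$. By Lemma~\ref{loud} and Markov's inequality, w.h.p.\ at most
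$N^{-1/2000}n/m$ windows are loud. Thus $\Xi\le2+2N^{-1/2000}n/m$.

A good time is a kick with conditional probability $1/(16L^2)$, so
$\E\exp(\Gamma/(32L^2)-\Xi)\le1$. Hence w.h.p.\ $\Gamma\le32L^2(\Xi+\log\log N)$.
Since $\beta\lambda>1$,
\[
L^2\le\frac{\log^6N}{(\beta\lambda)(\lambda\gamma)}\le2m\log^6N.
\]
Together with $n/m\ge n\lambda\gamma>\log^7N$, this gives $\Gamma=o(n)$.
\end{proof}

\section{Estimates for many hidden assets}\label{many}
This appendix treats Regime III. There $L=0$, $\delta T\le1$, and
\[
\lambda,\gamma\le1/\beta\le1/(N\log N),\qquad\lambda^2\le h,\qquad
\beta\le1/\gamma\le N^K,\qquad\gamma B_t=o(1).
\]
Let $c_0\in(0,q/4]$ be a constant, to be chosen below in terms of $q$. The constants
$C$ do not depend on it.

The first lemma says that, as long as most hidden assets are low, $\eta$ falls below
zero by only $O(1/\beta)$ on average.

\begin{lemma}\label{avg}
W.h.p.\ the following holds for all $s\le t\le n$ with $t-s\le M$. If at least
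$(1-c_0)k$ hidden assets are low at every time before $t$, then
$\lambda\sum_{r=s}^{t-1}(\eta_r)_-\le CT/\beta$.
\end{lemma}
\begin{proof}
Let $\iota_r$ indicate that $U_r$ is among the $\lceil(1-c_0)k\rceil$ hidden assets of
smallest weight at time $r$, with ties broken by index. The variables
$\zeta_r:=\lambda(1-\kappa\iota_r)-\sqrt{2h}\,\xi^\eta_r$ are i.i.d. Since
$\E\iota_r\ge1-3q/4$, their mean is $-\mu\lambda$ with $\mu\ge q/4$. Since
$\lambda^2\le h$, their centered parts are sub-Gaussian with variance proxy $Ch$.

Consider the reflected walk $R_0=0$, $R_{r+1}=(R_r+\zeta_r)_+$. We claim that
$-\eta_r\le R_r+\kappa\lambda$ for $r\le t$. If $\eta_r\le0$, then $I_r\ge\iota_r$,
because $G_r\ge0$ when $U_r$ is a low asset. So $-\eta_{r+1}\le-\eta_r+\zeta_r$. If
$\eta_r>0$, then $-\eta_{r+1}\le\zeta_r+\kappa\lambda$. The claim follows by
induction.

For small $c$ we have $\E e^{c\beta\zeta_r}\le1$, so w.h.p.\ $R_r\le\beta^{-1}\log^2N$
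for all $r\le n$. Summing $R_{r+1}^2\le(R_r+\zeta_r)^2$ gives
\[
2\mu\lambda\sum_{r=s}^{t-1}R_r\le R_s^2+\sum_{r=s}^{t-1}\zeta_r^2
+2\sum_{r=s}^{t-1}R_r(\zeta_r+\mu\lambda).
\]
W.h.p.\ the following bounds hold for all $s,t$. The first term is $o(1/\beta)$. The
second is at most $ChM=CT/\beta$, by a chi-square tail bound with $M\ge N$ terms.
After truncating $R_r$ at $\beta^{-1}\log^2N$, the third is a martingale with variance
proxy $CT\beta^{-3}\log^4N$, so it is $o(1/\beta)$. Finally,
$\kappa\lambda\le\kappa/\beta$.
\end{proof}

A bound of order $1/\beta$ per unit time is too weak when $\sigma_t$ is large, since
it accumulates to order $\sigma_t^2$. We therefore also bound the time during which
$x_t$ is of order $1/(\beta\delta)$. The next lemma is a discrete form of Tanaka's
bound on local time. Put
\[
\Theta:=\frac{\beta\delta}{\sqrt{c_0}}\ge1,\qquad v_t:=\Theta e^{z_t},\qquad
Q_t:=h\Big[\frac v{(1+v)^2}\Big]_t.
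\]

\begin{lemma}\label{local}
W.h.p., $Q_t\le C(W_t+P_t+KB_t)$ for every $t\le n$ with $z_t\le1$.
\end{lemma}
\begin{proof}
Let $\nu_r:=\langle\nabla z(\rho w_r),\xi_r\rangle$. Given the past, it is centered
Gaussian with variance in $[1,2]$. By \eqref{D} and the convexity of $z$,
\[
z_{r+1}\ge\rho z_r+\sqrt{2h}\,\nu_r-2\omega_r-\ell_r.
\]
Let $u(y):=\log(1+\Theta e^y)$. Then $0\le u'\le1$, $u(\rho y)\ge\rho u(y)$,
$|(\log u'')'|\le1$ and $u''(z_r)=v_r/(1+v_r)^2$. Taylor's formula gives
\begin{align*}
u(z_{r+1})+2\omega_r+\ell_r&\ge\rho\,u\big(z_r+\sqrt{2h}\,\nu_r/\rho\big)\\
&\ge\rho u(z_r)+\sqrt{2h}\,u'(z_r)\nu_r+\frac he\,u''(z_r)\min\{\nu_r^2,1\}.
\end{align*}
Take the discounted sum over $r<t$. The martingale term has variance proxy
$2\sigma_t^2$, so w.h.p.\ it is at least $-3KB_t$ for all $t\le n$. By
Lemma~\ref{conc}, the last terms sum to at least $cQ_t-1$. Finally, $u(z_0)\ge0$ and
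$u(z_t)\le\log(1+e\Theta)\le2KB_t$.
\end{proof}

\begin{proposition}\label{P3}
There is $c_0=c_0(q)>0$ such that the following holds if $K=c_0k/200\ge1$. In Regime
III, w.h.p.\ $\cE(w_t)\ge\delta/4$ for all $t\le n$.
\end{proposition}
\begin{proof}
We have $\Prob(Y_t^j>B_t/5)\le N^{-1/50}$. The probability that this happens for more
than $c_0k/2$ hidden assets at some common time $t\le n$ is at most
$(n+1)2^kN^{-c_0k/100}=o(1)$. Let
\[
t_*:=\inf\{t:P_t>c_0kB_t/20\}.
\]
Before $t_*$, at most $c_0k/2$ hidden assets have $D^j_t>B_t/10$. So by
Lemma~\ref{bulk}, at least $(1-c_0)k$ hidden assets are low at each time $t\le n$
before $t_*$. By Lemma~\ref{gap}(i), it suffices to show $t_*>n$. Suppose instead that
$t_*\le n$. By Lemma~\ref{race}, $\tau<t_*$ and $P^*_\tau\le k$.

\emph{Step 1: lottery payments over a block.} If $U_r=j\ge1$, then $I_r=1$ requires
$Ag_r^j\le\delta x_r-\eta_r$. Use this for the hidden assets that are not low, and use
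$Ag^j_r\le c_0\delta x_r$ for those that are. Also
$\frac1k\sum_{j=1}^kAg^j_r\le2\delta x_r$. For $r<t_*$ we obtain
\[
\E_r\ell_r\le\lambda\kappa\min\{2\delta x_r,\ 2c_0\delta x_r+c_0(\eta_r)_-\}.
\]
Since $\ell_r/x_r\le\lambda\kappa A\le N^{-1/2}$, Lemma~\ref{conc} applies to
$\ell_r$ and to $\ell_r/x_r$. With Lemma~\ref{avg}, every interval of at most $M$
steps before $t_*$ satisfies
\begin{equation}\label{lot}
\sum_r\ell_r\le Cc_0\delta T,\qquad
\sum_r\frac{\ell_r}{x_r}\le C\delta T
\min\Big\{1,\ c_0+\frac{c_0}{\beta\delta\min_rx_r}\Big\}.
\end{equation}
Take $c_0$ so small that the first sum is at most $\delta T/40$. Then Lemma~\ref{top}
gives $z_r\le1$ and $g^0_r\ge\frac14$ on $[\tau,t_*]$.

\emph{Step 2: charging the payments.} Fix a block $[s,s+M)\subset[\tau,t_*)$. Let
$\Omega$ and $\Lambda$ be the sums of $\omega_r$ and $\ell_r$ over it. We claim that
\begin{equation}\label{charge}
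\Lambda\le C\sqrt{c_0}\Big(\Omega+h\sum_{r=s}^{s+M-1}\frac{v_r}{(1+v_r)^2}\Big).
\end{equation}
Lemma~\ref{bulk} gives $z_s\ge-w^0_s\ge-(13K+k)B_s$, so $(1-\rho^M)|z_s|=o(1)$. By
\eqref{Z}, on the block
\begin{equation}\label{move}
-2\Omega-\Lambda-o(1)\le z_r-z_s\le2\Lambda+o(1).
\end{equation}
Now $\log x$ is an increasing $1$-Lipschitz function of $z$, and $\Lambda\le1/40$. So
$x_r\le2x_s$ on the block. There are three cases.
\begin{enumerate}
\item Suppose $\min_rx_r<x_s/3$. Then \eqref{move} forces $\Omega\ge1/3$, while
$\Lambda\le Cc_0$ by \eqref{lot}.
\item Suppose $\min_rx_r\ge x_s/3$ and $v_s\ge1$. Then
$\beta\delta x_s\ge\sqrt{c_0}/4$, so \eqref{lot} gives
$\Lambda\le C\sqrt{c_0}\,\delta Tx_s$. By \eqref{freq}, $\Omega\ge\delta Tx_s/24$.
\item Suppose $v_s<1$. Then $x_s\le\sqrt{c_0}\,v_s/(\beta\delta)=o(1)$. Hence $\Omega$
and $\Lambda$ are $o(1)$, and \eqref{move} gives $v_r=(1+o(1))v_s$. The second term in
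the parentheses in \eqref{charge} is therefore at least $v_sT/(5\beta)$. By
\eqref{lot}, $\Lambda\le C\delta Tx_s\le C\sqrt{c_0}\,v_sT/\beta$.
\end{enumerate}
In each case \eqref{charge} holds.

\emph{Step 3: conclusion.} Let $\tau\le t\le t_*$. Divide $[\tau,t)$ into blocks and a
remainder, and take the discounted sum of \eqref{charge}. This gives
$P_t\le k+1+C\sqrt{c_0}\,(W_t+Q_t)$. By \eqref{signs} and Lemma~\ref{bulk}(ii),
$W_t\le10KB_t+2P_t^*$. With Lemma~\ref{local},
\[
P_t\le k+1+C\sqrt{c_0}\,(KB_t+P_t^*).
\]
This also holds for $t<\tau$, and the right side is nondecreasing in $t$. Choose $c_0$
so that $C\sqrt{c_0}\le\frac12$. Then
\[
P^*_{t_*}\le2(k+1)+KB_{t_*}\le2KB_{t_*}=c_0kB_{t_*}/100,
\]
which contradicts the definition of $t_*$.
\end{proof}

\section{Estimates for the upper bound}
We now use the parameters of Theorem~\ref{upper} and any law satisfying
Assumption~\ref{A1}. The accuracy $\ep$ is fixed, and terms $o(1)$ are uniform in the
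law. We regard $\cE$ as a function of $\theta=(\eta,w)$.

Let $f(\theta):=F(\eta,g(w))$. Write \eqref{eta}--\eqref{w} as
$\theta_{t+1}=\rho\theta_t-\lambda H_0(\theta_t,X_t)+\sqrt{2h}\,(\xi^\eta_t,\xi_t)$,
and put $\bar H_0(\theta):=\E H_0(\theta,X)$. Then $\bar H_0=\nabla f$ almost
everywhere. From $\sum_jg^j(X^j-G)^2\le\sum_jg^j(X^j)^2$ we get
$\E|H_0|^2\le2\kappa^2$. So $f$ and $\cE$ are $2\kappa$-Lipschitz. The logit
components satisfy
\begin{equation}\label{grad}
\sum_j\bar H_0^j=0,\qquad|\bar H_0^j|\le2\kappa g^j.
\end{equation}
By \cite[Lemma 4]{DSZ}, the field $\bar H(\theta):=\bar H_0(\theta)+2\gamma\theta$
satisfies
\begin{equation}\label{osl}
\langle\bar H(\theta)-\bar H(\theta'),\theta-\theta'\rangle
\ge-2\kappa\,\E|X|_\infty\,|\theta-\theta'|^2\ge-N|\theta-\theta'|^2,
\end{equation}
where the last step uses $\E|X|_\infty\le\sqrt N$.

Let $\tilde f$ be the convolution of $f$ with a smooth symmetric probability density
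supported in the ball of radius $\lambda$. Put $\tilde V:=\tilde f+\gamma|\theta|^2$.
Then $|\tilde f-f|\le2\kappa\lambda$, and $\nabla\tilde f$ satisfies \eqref{grad} with
$2e^2\kappa$ in place of $2\kappa$. The Hessian of $\tilde V$ is bounded, and its
eigenvalues are at least $-N$. Let
\[
\mathrm dZ_u=-\nabla\tilde V(Z_u)\,\mathrm du+\sqrt{2/\beta}\,\mathrm d\mathsf B_u,
\qquad Z_0=0,
\]
where $\mathsf B$ is a Brownian motion. This diffusion has semigroup $\mathsf P_u$ and
invariant density $\pi\propto e^{-\beta\tilde V}$. Both $\theta_t$ and $Z_u$ are an
Ornstein--Uhlenbeck part plus a term of $L^2$ norm at most $\kappa/\gamma$. So both
have $L^2$ norm at most $CN^4$. For a probability measure $\mu=\phi^2\pi$, let
$\cD(\mu):=\int|\nabla\phi|^2\,\mathrm d\pi$.

\begin{lemma}\label{stat}
If $\cD(\mu)\le N^{-41d}$ and $\int|\theta|^2\,\mathrm d\mu\le N^9$, then
$\int\cE\,\mathrm d\mu\le\ep/4+o(1)$.
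\end{lemma}
\begin{proof}
\emph{Step 1: the largest logit.} Put $\alpha:=\sqrt{\log N}$, $y:=w/N$ and
$y^*:=\max_jy^j$. Let
\[
\psi(y):=\min\{1,e^{\alpha(y-2\alpha)}\},\qquad
\varsigma(y):=\min\{1,(y-2\alpha-1)_+\}.
\]
Consider the bounded Lipschitz vector field with logit components
$\mathsf v^j:=\varsigma(y^*)\psi(y^j)$ and zero $\eta$-component. Integration by parts
gives
\[
N\int\big(\beta\langle\nabla\tilde V,\mathsf v\rangle
-\operatorname{div}\mathsf v\big)\,\mathrm d\mu
=N\int\langle\mathsf v,\nabla\phi^2\rangle\,\mathrm d\pi
\le2N^{3/2}\sqrt{\cD(\mu)}=o(1).
\]
By \eqref{grad},
$\langle\nabla\tilde f,\mathsf v\rangle=\varsigma(y^*)\sum_j(\psi(y^j)-1)\partial_j\tilde f$.
Every nonzero term has $y^j\le y^*-1$, and so $g^j\le e^{-N}$. Hence $\tilde f$
contributes $o(1)$ to the left side. As $2\beta\gamma=N^{-2}$, the rest of the left
side is the integral of
\[
\varsigma(y^*)\sum_j\big(y^j\psi(y^j)-\psi'(y^j)\big)-\varsigma'(y^*).
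\]
For $y<2\alpha$ we have $y\psi(y)-\psi'(y)=(y-\alpha)e^{\alpha(y-2\alpha)}\ge-1/N$.
For $y>2\alpha$ this expression equals $y$. So the last display is at least
$2\alpha\varsigma(y^*)-1$, and therefore $\mu(y^*>3\alpha)=o(1)$.

\emph{Step 2: a sparse comparison portfolio.} Let $(\eta^*,a)$ minimize $F$. Then
$|\eta^*|\le C$, because $\eta^*$ is a $q$-quantile of a variable with second moment
at most one. Following Maurey \cite{Pisier}, draw $d$ assets independently from $a$,
and let $a^*$ be their empirical distribution. Averaged over the draws,
$\E\langle a^*-a,X\rangle^2\le1/d$. So some outcome has
$F(\eta^*,a^*)\le\CVaR^*+\ep/8$. Fix this $a^*$.

\emph{Step 3: descent paths.} Let
\[
\mathcal B:=\{\theta:\ |\theta|\le N^5,\ y^*\le3\alpha,\ f(\theta)\ge\CVaR^*+\ep/4\}.
\]
Since $\cE\le\min\{2\kappa,f-\CVaR^*\}$, it suffices to show $\mu(\mathcal B)=o(1)$.
For $\theta\in\mathcal B$ and $0\le u\le\frac12$, define $\theta(u)$ by
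\[
\eta(u):=(1-u)\eta+u\eta^*,\qquad
e^{w^j(u)}:=e^{w^j}+\frac u{1-u}\,a^{*j}\sum_ie^{w^i}.
\]
Then $g(w(u))=(1-u)g(w)+ua^*$, so the convexity of $F$ gives
$f(\theta(u))\le f(\theta)-u\ep/8$. Only $\eta$ and at most $d$ logits move. Each is
monotone, and $w^j\le w^j(u)\le4N\alpha$. Hence the path has length at most $N^6$, and
$|\theta(u)|^2\le|\theta|^2+16dN^2\log N+C$. It follows that
\[
\pi(\theta(u))\ge\tfrac12N^{-8d}e^{u\beta\ep/8}\,\pi(\theta).
\]
Near the path, $\log\pi$ is $CN^3$-Lipschitz.

Fix the coordinates that do not move. This defines an affine subspace $\mathcal F$ of
dimension at most $d+1$. Let $\mathbb B$ be the centered ball of radius $N^{-4}$
parallel to it. Apply the fundamental theorem of calculus and the Cauchy--Schwarz
inequality along each translate of the path by a point of $\mathbb B$. Integrating
over $\mathbb B$ gives
\[
\int_{\theta+\mathbb B}\phi^2\pi\le CN^{8d}\Big(e^{-\beta\ep/16}
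\int_{\mathcal F}\phi^2\pi+N^{12}\int_{\mathcal F}|\nabla\phi|^2\pi\Big).
\]
At most $(3N^9)^{d+1}$ such balls, centered in $\mathcal B$, cover
$\mathcal B\cap\mathcal F$. Sum over them and integrate over the fixed coordinates.
This yields $\mu(\mathcal B)\le N^{40d}(e^{-\beta\ep/16}+\cD(\mu))=o(1)$.
\end{proof}

\begin{lemma}\label{diff}
With $T_*:=n\lambda=N^{47d}$, we have
$T_*^{-1}\int_0^{T_*}\E\,\cE(Z_u)\,\mathrm du\le\ep/4+o(1)$.
\end{lemma}
\begin{proof}
Let $\mu_u$ be the law of $Z_u$. Let $\nu$ be the law at time $1$ of the
Ornstein--Uhlenbeck process obtained by dropping $\tilde f$. Girsanov's theorem gives
$\mathrm{KL}(\mu_1|\nu)\le\beta\kappa^2$, and the density of $\nu$ is at most
$N^{N+1}$. Moreover $\E\tilde V(Z_1)\le C$. Since $\tilde f\ge-1$, we have
$\int e^{-\beta\tilde V}\le e^\beta(3N)^{N+1}$. Together these give
$\mathrm{KL}(\mu_1|\pi)\le CN^2$. The entropy dissipation identity
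$\frac{\mathrm d}{\mathrm du}\mathrm{KL}(\mu_u|\pi)=-\frac4\beta\cD(\mu_u)$, see
\cite[Section 5.2]{BGL}, now gives $\int_1^\infty\cD(\mu_u)\,\mathrm du\le N^5$. So
Lemma~\ref{stat} applies to $\mu_u$ outside a set of times of measure at most
$1+N^{41d+5}=o(T_*)$.
\end{proof}

\begin{lemma}\label{disc}
For $t\le n$,
$|\E\,\cE(\theta_t)-\E\,\cE(Z_{\lambda t})|\le CT_*N^{5/2}\lambda^{1/4}=o(1)$.
\end{lemma}
\begin{proof}
We first repeat the coupling of \cite[Lemma 10]{DSZ} over a short time. Start the
diffusion $Z'$ and the continuous interpolation $\bar\theta$ of SGLD from the same
iterate, with the same Brownian motion. Let $\underline u$ be the last grid time up to
$u$. Both drifts have $L^2$ norm at most $C$, and
$\E|\bar\theta_u-\bar\theta_{\underline u}|^2\le C\lambda$. Also,
$\nabla\tilde V(Z'_u)$ is the average of $\bar H(Z'_u+\upsilon)$ over an independent
$\upsilon$ with $|\upsilon|\le\lambda$.

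In the derivative of $\E|\bar\theta_u-Z'_u|^2$, replace the factor
$\bar\theta_u-Z'_u$ by $\bar\theta_{\underline u}-Z'_u-\upsilon$. This costs at most
$C\sqrt\lambda$. The new factor is independent of the current loss vector, so we may
average over that vector and use \eqref{osl}. We obtain
\[
\frac{\mathrm d}{\mathrm du}\E|\bar\theta_u-Z'_u|^2
\le4N\,\E|\bar\theta_u-Z'_u|^2+CN\lambda+C\sqrt\lambda.
\]
Hence $\E|\bar\theta_u-Z'_u|\le C\lambda^{1/4}$ for $u\le1/N$.

The lower bound $-N$ on the Hessian implies the gradient bound and the reverse
Poincar\'e inequality \cite[Theorem 4.7.2]{BGL}. For bounded $\varphi$ they give
\[
\operatorname{Lip}(\mathsf P_u\varphi)\le e^{Nu}\operatorname{Lip}(\varphi),\qquad
|\nabla\mathsf P_u\varphi|^2\le\frac{\beta N}{1-e^{-2Nu}}\sup\varphi^2.
\]
So $\mathsf P_u\cE$ is $CN^{3/2}$-Lipschitz for every $u\ge0$. Therefore
$\E\,\mathsf P_{\lambda(t-s)}\cE(\theta_s)$ changes by at most
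$CN^{3/2}\lambda^{1/4}$ when $\lambda s$ advances by at most $1/N$. At most $NT_*$
such advances lead from $s=0$ to $s=t$.
\end{proof}

\section{Proofs of main results}\label{proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Let $\delta:=30\ep$ and $K:=\frac{c_0}{200}\lfloor1/(64\delta^2)\rfloor$, with $c_0$
from Proposition~\ref{P3}. Choose $\ep_0$ so that $\delta\le\delta_0$ and $K\ge1$ for
$\ep\le\ep_0$. Then $K\ge c/\ep^2$. Each tuning and horizon $n\le N^K$ falls in one
regime of Table~\ref{regimes}. For the corresponding law, Proposition \ref{P1},
\ref{P2} or \ref{P3} gives $\Err_n\ge\delta/20-o(1)>\ep$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
The function $\cE$ is $2\kappa$-Lipschitz, and $\E|Z_u-Z_{u'}|\le C\sqrt\lambda$ for
$|u-u'|\le\lambda$. With Lemma~\ref{disc}, this shows that $\Err_n$ differs by $o(1)$
from the time average in Lemma~\ref{diff}. Hence $\Err_n\le\ep/4+o(1)\le\ep$.
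\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{super}}]
Take $\delta=\delta_0$ and $\ep_1:=\delta_0/25$. The hypotheses exclude Regime III,
and Propositions \ref{P1} and \ref{P2} hold for every fixed $K$. If $\beta\gamma>1$ or
$\gamma=0$, we are in Regime I. Its law has $k=1$ and $L=0$, so it has two scenarios,
is bounded by one, and does not depend on the tuning.
\end{proof}

\end{document}
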